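# Only Linear Activations Generalize Like SGD: Sharp Rates for Smoothed Lion and Adam on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of the Lion optimizer replace the sign by a continuous activation, such as tanh, arctan or clipping. One may hope that this restores the $O(1/N)$ generalization error of SGD, where $N$ is the sample size. We prove that every nonlinear activation that is regular at the origin fails to do so, even on smooth convex losses, and we determine the true rate.

Let $G$ be the Lipschitz constant of the loss, $\nu$ the scale at which the activation bends, and $H=\eta T/\nu$ the effective training time. In high dimension, after polylogarithmically many epochs and logarithmic training time, the worst-case generalization error is
$$\tilde\Theta\Big(G^2H\min\Big\{1,\frac{G}{\nu\sqrt N}\Big\}\Big),$$
whereas the linear activation gives $\Theta(G^2H/N)$. The result holds for all fixed momentum parameters. It also holds for Adam and RMSProp, with $\nu$ equal to their parameter $\varepsilon$.

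For the lower bound, we show that any nonlinearity lets the optimizer evaluate a Boolean circuit on its training set while running on a convex loss. For the upper bound, we control the error of any optimizer by its $\ell_1$ deviation from momentum SGD, without requiring stability.

## 1 Introduction

Widely used optimizers apply a nonlinear map to each coordinate of an averaged gradient. Adam (Kingma and Ba, 2015) divides by a running magnitude, and Lion (Chen et al., 2023b) takes the sign. Lion-$\mathcal K$ (Chen et al., 2023a) and RLion (Rong et al., 2025) soften the sign to tanh or arctan.

Generalization is well understood for linear updates. On smooth convex losses, SGD has error $O(G^2\eta T/N)$ for any number of epochs (Hardt et al., 2016). Stability also holds with fixed momentum (Lei et al., 2026).

Huang, Zhang and Chen (2026) asked what happens for Lion. They state the bound $O(1/(N\tau^T))$, where $\tau$ is the smallest nonzero magnitude of a momentum entry. They view the variants of Lion as choices of an activation function and propose a new choice, CLion. For it they state an $O(1/N)$ bound when $\eta T=O(1/\sqrt d)$. Their proof of that bound treats only coupled runs that take the same branch of CLion's switch, and we do not use it. Their framework raises the question of *which activations keep the guarantee of SGD over a long run*.

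The closest earlier results identify obstacles but do not give a rate. Boudou et al. (2026) show that a gradient aggregation rule is non-expansive on all smooth convex losses only if it is positively affine. Attia and Koren (2021) prove exponential instability for Nesterov's method. Wilson et al. (2017) give a problem on which adaptive methods select a poor interpolant. We answer the question with matching bounds on the generalization error itself.

**Table 1.** Generalization error on smooth convex losses. Logarithmic factors are omitted in the last two rows. For SGD and CLion, $H=\eta T$. The second and third rows are stated for nonconvex losses too.

| Algorithm | Reference | Generalization error |
|---|---|---|
| SGD | Hardt et al. (2016) | $O(G^2H/N)$ |
| Lion | Huang et al. (2026) | $O(1/(N\tau^T))$ |
| CLion, $\eta T=O(1/\sqrt d)$ | Huang et al. (2026) | $O(1/N)$ |
| CLion, any $\eta$, $\nu\ge1$, $T\ge N$ | Theorem 1 | $O(G^2H(1+G/\nu)/\sqrt N)$ |
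| Every nonlinear regular activation, and Adam | Theorem 4 | $\Theta(G^2H\min\{1,G/(\nu\sqrt N)\})$ |

### Contributions

1. We bound the generalization error of any optimizer on convex losses by its $\ell_1$ deviation from momentum SGD (Theorem 1). Up to logarithms, the bound is linear in the training time and independent of the dimension.
2. We prove a matching lower bound for every nonlinear regular activation and for Adam (Theorem 3).
3. We conclude that the identity is the only regular activation with the rate of SGD (Theorem 4). The others lose that rate after training time of order $\log N$, and this order is optimal.

## Notations

We write $\|\cdot\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. For a real sequence $(p_t)$, the bold symbol $\mathbf p_t=(p_t,p_{t-1},\dots)$ is its history. The positive constants $C,c$ depend only on the update rule, including its momentum parameters. The notation $\tilde\Theta$ hides logarithms of $N$, $d$ and $T$.

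## 2 Preliminaries

### 2.1 Problem

The population risk is $F(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$ for $w\in\mathbb R^d$. The training set $S=(\xi_1,\dots,\xi_N)$ is i.i.d. with $N\ge2$, and $F_S=\frac1N\sum_if(\cdot;\xi_i)$.

At step $t$ the optimizer draws $i_t$ uniformly from $[N]$ and computes $g_t=\nabla f(w_{t-1};\xi_{i_t})$. We set $w_0=0$, and $g_t=0$ for $t\le0$.

### 2.2 Generalization Error and Algorithmic Stability

The generalization error is $\mathrm{gen}=\mathbb E[F(w_T)-F_S(w_T)]$.

**Lemma 1** (Hardt et al., 2016). *Suppose each loss is $G$-Lipschitz, and $\mathbb E\|w_T-w_T'\|\le\epsilon$ for runs on any two training sets that differ in one example. Then $|\mathrm{gen}|\le G\epsilon$.*

## 3 Lion with a General Activation

**Algorithm 1.** Given $\psi$, $\eta,\nu>0$, $\lambda\in[0,1/\eta]$ and $\beta_1,\beta_2\in[0,1)$, start from $m_0=0$ and repeat
$$c_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_t=w_{t-1}-\eta\big(\psi(c_t/\nu)+\lambda w_{t-1}\big),\qquad m_t=\beta_2m_{t-1}+(1-\beta_2)g_t .$$
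The activation $\psi$ acts on each coordinate.

**Definition 1.** An activation $\psi:\mathbb R\to\mathbb R$ is *regular* if it is nondecreasing, Lipschitz and $C^1$ outside a finite set, with $\psi(0)=0$ and $|\psi'(x)-1|\le C|x|$.

Examples are the identity, tanh, clipping to $[-1,1]$, and $\frac2\pi\arctan(\frac\pi2x)$, which gives RLion.

To include Adam, we consider general coordinatewise rules
$$w_{t,j}=(1-\eta\lambda)w_{t-1,j}-\eta\,U(g_{t,j}/\nu,\;g_{t-1,j}/\nu,\dots).\tag{1}$$

- Algorithm 1 has $U(\mathbf g)=\psi(\sum_{l\ge0}\pi_lg_l)$, with $\pi_0=1-\beta_1$ and $\pi_l=\beta_1(1-\beta_2)\beta_2^{l-1}$ for $l\ge1$.
- Adam without bias correction has $\nu=\varepsilon$ and $U=m/(1+\sqrt v)$, where $m=(1-\beta_1)\sum_l\beta_1^lg_l$ and $v=(1-\beta_2)\sum_l\beta_2^lg_l^2$. RMSProp is the case $\beta_1=0$.

Throughout,
$$\hat\eta=\eta/\nu,\qquad H=\hat\eta T,\qquad\gamma=1-\eta\lambda .$$
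On small gradients, these rules act like momentum SGD with step size $\hat\eta$.

## 4 Generalization Analysis

**Assumption 1 (Convexity and Lipschitzness).** Each $f(\cdot;\xi)$ is nonnegative, differentiable, convex and $G$-Lipschitz, and $F(0)<\infty$.

**Assumption 2 (Smoothness).** Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 3 (Fading Memory).** There is $\beta\in(0,1)$ such that, in the norm $\|\mathbf g\|_\beta=\sum_l\beta^l|g_l|$, we have $|U(\mathbf g)|\le C\|\mathbf g\|_\beta$. Moreover, $U(\mathbf g)=\sum_l\pi_lg_l+r(\mathbf g)$, where
$$\sum_l\pi_l=1,\qquad|\pi_l|\le C\beta^l,\qquad|r(\mathbf g)-r(\mathbf g')|\le C(\|\mathbf g\|_\beta+\|\mathbf g'\|_\beta)\|\mathbf g-\mathbf g'\|_\beta .$$

We write $\mathcal E$ for the supremum of $|\mathrm{gen}|$ over all problems on $\mathbb R^d$ that satisfy Assumptions 1 and 2.

### 4.1 Upper Bounds on the Generalization Error

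The proofs for this subsection are in Appendix A.

**Theorem 1.** *Let Assumption 1 hold and let $\pi$ be as in Assumption 3. Suppose that*
$$w_t=\gamma w_{t-1}-\hat\eta\Big(\sum_l\pi_lg_{t-l}+p_t\Big),\tag{2}$$
*where $p_t$ is any function of $S,i_1,\dots,i_t$ with $\|p_t\|_1\le P$. Then*
$$|\mathrm{gen}|\le CGH\Big(\frac{G}{\sqrt{\min\{N,T\}}}+\frac{P\log N\sqrt{\log(2dT)}}{\sqrt N}\Big).$$

*Proof sketch.* Run SGD on a random half of $S$ and give it the same perturbations $p_t$. Convexity keeps this run close to the original one. As the perturbations vary over an $\ell_1$ ball, the possible outputs form a set of small metric entropy. That set is independent of the other half of $S$.

**Remark 1.** Under Assumption 3, rule (1) has the form (2) with $p_{t,j}=\nu\,r(\mathbf g_{t,j}/\nu)$. Since $\sum_j\|\mathbf g_{t,j}\|_\beta^2\le CG^2$, we can take $P=CG^2/\nu$.

The theorem also covers CLion, which uses $\mathrm{sign}(c_t)$ if all nonzero entries of $c_t$ have magnitude at least $\nu$, and uses $c_t$ otherwise. For CLion, take $\hat\eta=\eta$ and $P=G^2(\nu^{-1}+\nu^{-2})$.

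The next theorem records two cases in which stability gives the rate $1/N$. Both arguments are of a standard kind.

**Theorem 2.** *Let Assumption 3 hold.*

*(a) If $r=0$, $\hat\eta L\le c$, $\eta\lambda T\le1$ and $T\ge C$, then $cG^2H/N\le\mathcal E\le CG^2H/N$.*

*(b) If $U$ is globally Lipschitz in $\|\cdot\|_\beta$, as it is for every regular activation, then $\mathcal E\le CG^2He^{CLH}/N$.*

### 4.2 Lower Bound on the Generalization Error

Nonlinear updates are known to be biased under noise (Reddi et al., 2018; Karimireddy et al., 2019). We need the following form of this effect.

**Definition 2.** Let $\mathbf z$ be a sequence of independent fair signs. A rule $U$ is *rectifying* if there are $b,s\in\mathbb R$ such that, almost surely, $U$ is $C^1$ in a $\|\cdot\|_\beta$-neighborhood of $b\mathbf 1+s\mathbf z$, and
$$\alpha:=\mathbb E\langle\nabla U(b\mathbf 1+s\mathbf z),\mathbf 1\rangle>0,\qquad\kappa:=\alpha^{-1}\mathbb E\langle\nabla U(b\mathbf 1+s\mathbf z),\mathbf z\rangle\ne0 .$$

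Thus a mean-zero change of the gradient creates a drift when it is correlated with the noise.

**Lemma 2.** *For all $\beta_1,\beta_2\in[0,1)$, Adam and Algorithm 1 with a regular activation satisfy Assumption 3. All of these rules are rectifying, except Algorithm 1 with the identity activation.*

**Theorem 3.** *Let $U$ be a rectifying rule that satisfies Assumption 3. Suppose that*
$$N\ge C,\quad G\ge C\nu,\quad d\ge G^2/\nu^2,\quad T\ge CN\log^2N,\quad LH\ge C\log N,\quad\eta\lambda T\le1.\tag{3}$$
*Then some problem satisfying Assumptions 1 and 2 has*
$$\mathrm{gen}\ge\frac{c\,G^2H}{\log^3N}\min\Big\{1,\frac G{\nu\sqrt N}\Big\}.$$

*Proof sketch.* Let $V$ be a vector field, and let $z$ be a random sign carried by each example. Consider a loss that contains $\frac14\|q\|^2-\frac\delta\kappa z\langle q,V(u)\rangle$. For small $q$, a term $o(\delta)\|u\|^2$ suffices to make it convex. Rectification nevertheless moves $u$ with velocity $\delta V(u)$, which dominates the pull of that term. So the optimizer follows an essentially arbitrary vector field.

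We choose $V$ to compute the majorities of $k$ features of the training set, and then to encode them with an error-correcting code. A further convex term converts the codeword into a gap of relative size $\sqrt{k/N}$. The Lipschitz constraint allows $k\approx G^2/\nu^2$. Appendix B proves Lemma 2 and Theorem 3.

### 4.3 The Sharp Rate

**Theorem 4.** *Assume (3). For Adam, and for Algorithm 1 with any regular activation other than the identity,*
$$\mathcal E=\tilde\Theta\Big(G^2H\min\Big\{1,\frac G{\nu\sqrt N}\Big\}\Big).$$
*For the identity activation, $\mathcal E=\Theta(G^2H/N)$ whenever $\hat\eta L\le c$.*

*Proof.* Lemma 2 and Theorem 3 give the lower bound. Theorem 1 and Remark 1 give the upper bound $\tilde O(G^3H/(\nu\sqrt N))$. Also $\|w_T\|\le CGH$ by Assumption 3, so $|\mathrm{gen}|\le CG^2H$. The last claim is Theorem 2(a). ∎

**Remark 2.** Take $G=L=1$, $d=N$, $\nu=N^{-1/2}$, $H=C\log N$ and $C\log^2N$ epochs. Momentum SGD has error $O(\log N/N)$ on every problem. Each nonlinear rule above has error $\Omega(1/\log^2N)$ on some problem.

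By Theorem 2(b), every regular activation has $\mathcal E\le CG^2H/N^{0.9}$ when $LH\le c\log N$. Hence the training time in (3) has the optimal order.

## 5 Conclusions

Smoothing the sign gives the rate $1/N$ only for short runs. In longer runs on convex losses, all nonlinear regular activations and Adam share one worst-case rate, in which $G^2/\nu^2$ plays the role of a dimension.

These results concern the worst-case generalization error, and their constants depend on the activation and the momentum parameters. The lower bound requires a continuous rule, so it does not cover the hard sign or the global switch of CLion.

## Appendix A. Proofs of the Upper Bounds

We first remove the momentum. For the recursion (2), set $\tilde w_0=0$ and $\tilde w_t=\gamma\tilde w_{t-1}-\hat\eta(g_t+p_t)$. Then
$$w_t-\tilde w_t=-\hat\eta\sum_{m\ge0}\varpi_mg_{t-m},\qquad\varpi_m=\sum_l\pi_l\big(\gamma^{m-l}1_{m\ge l}-\gamma^m\big).\tag{4}$$
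We have $\sum_m|\varpi_m|\le2\sum_ll|\pi_l|\le C$. In particular, $\|w_t-\tilde w_t\|\le C\hat\eta G$.

### A.1 Proof of Theorem 1

Step 1 adapts the trajectory comparisons of Bassily et al. (2020) and Amir et al. (2022). Step 2 applies Maurey's sparsification (Pisier, 1981) to the whole path of perturbations.

**Step 1: a run on half of the sample.** Let $\sigma_1,\dots,\sigma_N$ be fair $\{0,1\}$ variables, independent of each other and of the run. Set $y_0=0$ and
$$y_t=\gamma y_{t-1}-\hat\eta\big(2\sigma_{i_t}\nabla f(y_{t-1};\xi_{i_t})+p_t\big).\tag{5}$$
The difference $e_t=\tilde w_t-y_t$ satisfies
$$e_t=\gamma e_{t-1}-2\hat\eta\sigma_{i_t}\big(g_t-\nabla f(y_{t-1};\xi_{i_t})\big)+\hat\eta(2\sigma_{i_t}-1)g_t .$$
By convexity and (4), $\langle e_{t-1},g_t-\nabla f(y_{t-1};\xi_{i_t})\rangle\ge-C\hat\eta G^2$.

Given $S$, $\sigma$ and the past, the mean of $(2\sigma_{i_t}-1)g_t$ is $\frac1N\sum_i(2\sigma_i-1)\nabla f(w_{t-1};\xi_i)$. This vector has second moment at most $G^2/N$, because $\sigma$ is independent of $(S,w_{t-1})$. Thus $a_t=(\mathbb E\|e_t\|^2)^{1/2}$ obeys
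$$a_t^2\le a_{t-1}^2+2\hat\eta Ga_{t-1}/\sqrt N+C\hat\eta^2G^2 .$$
Summing over $t$ and using (4) gives
$$\mathbb E\|w_T-y_T\|\le CGH(N^{-1/2}+T^{-1/2}).\tag{6}$$

**Step 2: entropy of the possible outputs.** Condition on $\sigma$, the indices, and the examples with $\sigma_i=1$. Let $V=HP$. Let $Y$ be the set of outputs $y_T(p)$ of (5) over all deterministic paths $p$ with $\hat\eta\sum_t\|p_t\|_1\le V$. The actual output $y_T$ lies in $Y$.

Fix such a path. Round each entry of $\hat\eta p$ to an adjacent point of $\Delta\mathbb Z$, independently and without bias, and call the result $\hat\eta p'$. The total variance is at most $\Delta V$, and the expected $\ell_1$ norm is at most $V$. The rounding errors at time $t$ are centered and independent of the past. Monotonicity of the gradients therefore gives
$$\mathbb E\|y_T(p)-y_T(p')\|^2\le\Delta V+16\hat\eta^2G^2T .$$

Let $\epsilon\ge\epsilon_0:=10\hat\eta G\sqrt T$ and $\Delta=\epsilon^2/(6V)$. By Markov's inequality, some rounding has $\ell_1$ norm at most $3V$ and output within $\epsilon$ of $y_T(p)$. Counting these grid paths shows that $Y$ is covered by
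$$(2dT+1)^{\lfloor18V^2/\epsilon^2\rfloor}\tag{7}$$
balls of radius $\epsilon$. When $\epsilon\ge5V$, the only center is $y_T(0)$.

**Step 3: the other half.** Put
$$D(y)=\frac2N\sum_i(1-\sigma_i)\big(F(y)-f(y;\xi_i)\big).$$
Then $\mathrm{gen}=\mathbb ED(w_T)$, and $D$ is $4G$-Lipschitz. Under the conditioning of Step 2, $D$ is centered and has sub-Gaussian increments with parameter $4G\|y-y'\|/\sqrt N$.

Chain over dyadic radii from $\max\{5V,\epsilon_0\}$ down to $\epsilon_1=\max\{V/\sqrt N,\epsilon_0\}$. There are $O(\log N)$ links. By (7), each contributes at most $CGV\sqrt{\log(2dT)/N}$. Hence
$$\mathbb E\sup_{y\in Y}|D(y)-D(y_T(0))|\le CG\epsilon_1+CGV\log N\sqrt{\log(2dT)/N}.$$
Since $\mathbb ED(y_T(0))=0$, this bound and (6) prove the theorem. ∎

### A.2 Proof of Theorem 2

Couple runs on two neighboring training sets by using the same indices. Write $e_t=w_t-w'_t$ and $\delta_t=g_t-g'_t$.

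(a) Call a step a *hit* if it draws the example in which the two sets differ, and let $h$ be the number of hits. At every other step, $\langle e_{t-1},\delta_t\rangle\ge\|\delta_t\|^2/L$.

The difference $\tilde e_t=\tilde w_t-\tilde w'_t$ satisfies $\tilde e_t=\gamma\tilde e_{t-1}-\hat\eta\delta_t$. Expanding the square, and applying (4) with Young's convolution inequality, gives
$$\|\tilde e_t\|^2\le\sum_{l\le t}\big(-2\gamma\hat\eta\langle e_{l-1},\delta_l\rangle+C\hat\eta^2\|\delta_l\|^2\big).$$
Since $\gamma\ge1/2$ and $\hat\eta L\le c$, only hits contribute positive terms. So $M=\max_t\|\tilde e_t\|$ satisfies $M^2\le Ch\hat\eta G(M+\hat\eta G)$. It follows that $\|e_T\|\le Ch\hat\eta G$, including when $h=0$. As $\mathbb Eh=T/N$, Lemma 1 gives the upper bound.

For the lower bound, let $\xi$ be a fair sign. Let $f(w;\xi)$ equal a constant plus $G\xi$ times the first coordinate of $w$ on the reachable region, and flatten it far away. Then
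$$\mathrm{gen}=\frac{G^2\hat\eta}N\sum_{t\le T}\gamma^{T-t}\sum_{l<t}\pi_l\ge\frac{cG^2H}N .$$

(b) We have $\mathbb E\|\delta_t\|\le L\mathbb E\|e_{t-1}\|+2G/N$. Hence $M_t=\max_{l\le t}\mathbb E\|e_l\|$ satisfies $M_t\le(1+C\hat\eta L)M_{t-1}+C\hat\eta G/N$. Iterate and apply Lemma 1. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Proof of Lemma 2

Take $\beta\in(\max\{\beta_1,\sqrt{\beta_2}\},1)$.

*Activations.* Assumption 3 follows directly from Definition 1. Let $Z=\sum_l\pi_lz_l$. For each $s$ and all but countably many $b$, the variable $b+sZ$ almost surely avoids the exceptional points of $\psi$.

Suppose that $\mathbb E[Z\psi'(b+sZ)]=0$ for all such pairs. Convolving in $b$ gives the same identity for every mollification $\tilde\psi$ of $\psi$, at all $(b,s)$. Differentiating at $s=0$ gives $\tilde\psi''(b)\,\mathbb EZ^2=0$. So $\psi$ is affine, and hence is the identity.

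For any other $\psi$, some admissible pair has $\mathbb E[Z\psi'(b+sZ)]\ne0$. Since $\psi'\ge0$, this also forces $\alpha>0$.

*Adam.* Here $r=-m\sqrt v/(1+\sqrt v)$. Both $|m|$ and $\sqrt v$ are seminorms bounded by $\|\cdot\|_\beta$, which gives Assumption 3. For $|s|<b$, the rule is smooth near $b\mathbf 1+s\mathbf z$.

With $Z_i=(1-\beta_i)\sum_l\beta_i^lz_l$, we have $m=b+sZ_1$ and $v=b^2+2bsZ_2+s^2$. The coefficient of $s^2$ in $\mathbb EU(b\mathbf 1+s\mathbf z)$ is
$$-\frac1{(1+b)^2}\Big(\mathbb EZ_1Z_2+\frac{1-\mathbb EZ_2^2}2-\frac b{1+b}\mathbb EZ_2^2\Big).$$
This is negative for small $b>0$, since $\mathbb EZ_1Z_2>0$. So the derivative in $s$, which equals $\alpha\kappa$, is nonzero for small $s\ne0$. Finally, $\alpha\to(1+b)^{-2}>0$ as $s\to0$. ∎

### B.2 Two Auxiliary Lemmas

Fix a rectifying rule with constants $b,s,\alpha,\kappa$. Given signs $z_t$, put $b_t=b+sz_t$ for $t\ge1$ and $b_t=0$ otherwise.

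**Lemma 3 (Averaging).** *For each $\theta\in(0,1)$ there are $r_0,\mu_0,c_\theta,n_0>0$ with the following property. Let the $z_t$ be i.i.d. signs with $|\mathbb Ez_t|\le2\mu_0$, and let $I$ consist of $n\ge n_0$ consecutive times. With probability at least $1-e^{-c_\theta n}$,*
$$\frac1n\sum_{t\in I}\big[U(\mathbf b_t+\mathbf p_t)-U(\mathbf b_t+\mathbf p'_t)\big]=\alpha(A+\kappa B)+O(\theta M+D),$$
$$\frac1n\sum_{t\in I}\big[U(\mathbf p_t)-U(\mathbf p'_t)\big]=A+O(\theta M+D).$$
*These estimates hold simultaneously for all real sequences $p,p'$ that are bounded by $r_0$ and vanish for $t\le0$, and all numbers $A,B,M,D$ such that*
$$|A|+|B|\le M,\qquad|p_t-p'_t|\le M\ \ (t\le\max I),\qquad|p_t-p'_t-A-z_tB|\le D\ \ (t\in I).$$
*The constants in $O(\cdot)$ do not depend on $\theta$.*

*Proof.* Set $z_t=1$ for $t\le0$. Summing geometric series gives
$$\frac1n\sum_{t\in I}\|\mathbf p_t-\mathbf p'_t-A\mathbf 1-B\mathbf z_t\|_\beta=O(D+M/n).\tag{8}$$
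Take $r_0,\mu_0,1/n_0\le\theta/4$. The average of $z_t$ over $I$ is $O(\theta)$ except with exponentially small probability. The second estimate then follows from (8) and Assumption 3.

For the first estimate, consider the sign sequences $\mathbf z$ for which $U$ is $C^1$ near $b\mathbf 1+s\mathbf z$. They form an open set of full measure. This set contains a finite union $\Omega$ of cylinders with measure at least $1-\theta$.

Split $\Omega$ into cylinders of a common length $K$, and fix a point $\mathbf z^*$ in each. By compactness, we may take $K$ so large and $r_0$ so small that $\beta^K\le\theta$ and $\nabla U$ varies by at most $\theta$ within distance $C(\beta^K+r_0)$ of each $b\mathbf 1+s\mathbf z^*$.

If $t\ge K$ and $\mathbf z_t$ lies in the cylinder of $\mathbf z^*$, the $t$-th summand is
$$\langle\nabla U(b\mathbf 1+s\mathbf z^*),A\mathbf 1+B\mathbf z^*\rangle+O(\theta M),$$
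up to the error controlled by (8). Every other summand is $O(M)$.

Extend the coefficients of $A$ and $B$ by zero off $\Omega$. These two coefficients and the indicator of $\mathbf z_t\notin\Omega$ are bounded functions of $K$ consecutive signs. For fair signs, their means are within $O(\theta)$ of $\alpha$, $\alpha\kappa$ and $0$. The same holds for biased signs if $\mu_0$ is small enough. McDiarmid's inequality completes the proof. ∎

The next lemma is the standard unique-neighbor property of expanders (Sipser and Spielman, 1996). We write $|x|$ for Hamming weight and set $c_0=2^{-20}$.

**Lemma 4.** *For every $k$ there is $\mathsf M\in\mathbb F_2^{k\times k}$, with at most eight ones in each row and column, such that $|\mathsf Mx|\ge2|x|$ whenever $|x|\le c_0k$.*

*Proof.* Add eight independent random permutation matrices. For $x$ of weight $m\le c_0k$, expose the $8m$ images of its support one at a time. Each repeats an earlier image with probability at most $16m/k$. So the probability that some nonzero $x$ has at least $2|x|$ repeats is at most
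$$\sum_{1\le m\le c_0k}(ek/m)^m\,2^{8m}(16m/k)^{2m}<1 .$$
With fewer than $2m$ repeats, at least $4m$ positions are hit exactly once. ∎

### B.3 Proof of Theorem 3

The construction borrows three ideas. Overfitting through empirical majorities is due to Dwork et al. (2015) and Blum and Hardt (2015). Convex losses defined by a maximum over a code are due to Feldman (2016). The derivative identity in Step 5 is the one behind fingerprinting lemmas (Bun et al., 2017).

Choose a small constant $\delta>0$ and put $\theta=\delta^2$. Take $r_0,\mu_0$ from Lemma 3. Then choose a constant $a>0$ much smaller than $r_0$, and finally a large constant $C_1$. In Steps 1–4, the constants in $O(\cdot)$ do not depend on these choices. Set
$$m=\lceil C_1\log N\rceil,\qquad n=\lfloor T/m\rfloor,\qquad\rho=a\eta n/\theta .$$
Divide time into $m$ *windows* of $n$ steps. Fewer than $n$ steps remain at the end.

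We use losses of the form $f(w;\xi)=\nu\rho\,\tilde f(w/\rho;\xi)$. Then $W_t=w_t/\rho$ follows rule (1) for the loss $\tilde f$, with threshold $1$, step size $\theta/(an)$ and decay factor $\gamma$.

**Step 1: the instance.** Fix $k\le N$. An example is $\xi=(z,\zeta)$, where $\zeta$ is uniform on $\{\pm1\}^k$ and $z$ is an independent sign with mean $\mu\in[-\mu_0,\mu_0]$. We write $(z^i,\zeta^i)$ for the training examples and $\bar z,\bar\zeta$ for their means.

*The circuit.* Its *cells* are $k$ *sensors*, numbered $1,\dots,k$, and $\lceil\log_2k\rceil+1$ layers of $k$ *gates*. The first layer copies the sensors. Each later gate multiplies the signs in the previous layer that are selected by its row of $\mathsf M$. There are $J=k(\lceil\log_2k\rceil+2)$ cells.

For sensor values $\omega\in\{\pm1\}^k$, let $\mathrm{Enc}(\omega)$ list the values of all gates. By Lemma 4, the number of disagreements between two inputs at least doubles from layer to layer until it exceeds $c_0k$. So distinct codewords differ in more than $c_0k$ places.

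*The coordinates.* Cell $j$ has three coordinates $W_j^+,W_j^-,y_j$. Put
$$x_j=\frac{W_j^+-W_j^-}{\sqrt{2\alpha}},\qquad u_j=x_j+y_j,\qquad q_j=x_j-y_j .$$

*The vector field.* Fix smooth odd functions $\chi$, $\mathrm{sat}$ and $V_{\rm s}$ such that:

- $\chi$ is nondecreasing, equals $0$ on $[0,\frac12]$, and equals $1$ on $[1,\infty)$;
- $\mathrm{sat}$ is nondecreasing, is the identity on $[0,3]$, and is constant on $[4,\infty)$;
- $V_{\rm s}$ is the identity on $[0,\frac12]$, is at least $\frac14$ on $[\frac14,\frac32]$, and equals $2-\mathrm{sat}$ on $[\frac32,\infty)$.

For a sensor, let $V_j(u)=V_{\rm s}(u_j)$. For a gate, let $V_j(u)=2\prod_{j'}\chi(u_{j'})-\mathrm{sat}(u_j)$, where the product runs over its inputs.

Let $\mathrm{hub}(t)=t^2/4$ on $[-5,5]$, extended affinely to a $C^1$ function. Define
$$\Phi_0=\sum_j\big(\mathrm{hub}(q_j)+\delta^{5/4}\mathrm{hub}(u_j)\big),\qquad\Phi_1=-\frac\delta\kappa\sum_j\sqrt\delta\,\mathrm{sat}(q_j/\sqrt\delta)\,V_j(u).$$

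Both $\Phi_0+\Phi_1$ and $\Phi_0-\Phi_1$ are convex. Indeed, the circuit has bounded degree, so the second differential of $\Phi_1$ is
$$O\big(\delta^{1/2}\|dq\|^2+\delta\|dq\|\|du\|+\delta^{3/2}\|du\|^2\big)=O\big(\delta^{1/2}\|dq\|^2+\delta^{3/2}\|du\|^2\big).$$
It involves only variables of modulus at most $4$. On those variables, $\Phi_0$ contributes $\frac12\|dq\|^2+\frac12\delta^{5/4}\|du\|^2$, which dominates for small $\delta$.

*The readout.* Let $\Lambda=\sqrt{2\log N}$, and let $h_\omega(\zeta)$ be $\langle\zeta,\omega\rangle/(\Lambda\sqrt k)$ clipped to $[-1,1]$. As a function of the gate variables only, define
$$\Gamma(u;\zeta)=\min_{u'}\Big\{\|u-u'\|^2+\max_\omega\Big[\langle\mathrm{Enc}(\omega),u'\rangle-\frac{c_0k}2h_\omega(\zeta)\Big]\Big\}.$$
This Moreau envelope is convex and $2$-smooth, and its partial derivatives lie in $[-1,1]$. Changing $\zeta$ changes its value by at most $c_0k$.

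Suppose that $\mathrm{Enc}(\omega)_ju_j\ge1$ for every gate $j$. By the distance of the code, $\omega$ attains the maximum at $u'=u-\mathrm{Enc}(\omega)/2$. This $u'$ therefore satisfies the optimality condition. So, for every $\zeta$,
$$\Gamma(u;\zeta)=\langle\mathrm{Enc}(\omega),u\rangle-\frac{J-k}4-\frac{c_0k}2h_\omega(\zeta).\tag{9}$$

*The loss.* Draw independent offsets $\iota_1,\dots,\iota_k$ uniformly from $N^{-4}\{1,\dots,N^3\}$. They will be fixed at the end. Set
$$\tilde f=(b+sz)\sum_j(W_j^++W_j^-)+a\Big[\Phi_0+z\Phi_1-N^{-2}\sum_{j\le k}(\zeta_j+\iota_j)y_j+\theta\,\Gamma(u;\zeta)\Big].\tag{10}$$
This function is convex and $O(1)$-smooth. The partial derivatives of the bracket are $O(1)$ everywhere. After multiplication by $a$ they are at most $r_0$.

**Step 2: motion over one window.** Given $S$, the signs $z_t=z^{i_t}$ are i.i.d. with mean $\bar z$. Let $\mathcal G$ be the event that the conclusion of Lemma 3 holds in every window, and that
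$$\Big|\sum_{t\in I'}(\zeta_j^{i_t}-\bar\zeta_j)\Big|\le\theta^2n/\sqrt N\tag{11}$$
for every $j\le k$ and every initial segment $I'$ of a window.

By (3), $n$ is at least a large multiple of $N\log N$. Hoeffding's inequality for $\bar z$, its maximal version for (11), and Lemma 3 give $\mathbb P(\mathcal G)\ge1-N^{-2}$. The event $\mathcal G$ does not depend on the offsets. We work on it in Steps 2–4.

Suppose that $|u_j|\le3$ and $|q_j|\le\sqrt\delta$ for all $j$ at the start of a window. The rule $U$ is Lipschitz on bounded sets, so each $x_j$ and $y_j$ moves by $O(\theta)$ during the window. Weight decay contributes a relative change of at most $n\eta\lambda\le1/m\le\theta^2$.

Apply Lemma 3 with $M=O(a)$ and $D=O(a\theta)$, freezing the derivatives of $\Phi_0$ and $\Phi_1$ at the start of the window. The last two terms in the bracket of (10) are absorbed in $D$. The increments over the window are
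$$\Delta x_j=-\theta\big[\partial_{x_j}\Phi_0+\kappa\,\partial_{x_j}\Phi_1+O(\theta)\big],\qquad\Delta y_j=-\theta\big[\partial_{y_j}\Phi_0+O(\theta)\big].$$
Since $\partial_x=\partial_u+\partial_q$ and $\partial_y=\partial_u-\partial_q$, this gives
$$\Delta u_j=\theta\big[\delta V_j(u)+O(\delta^{5/4})\big],\qquad\Delta q_j=\theta\big[-q_j+O(\delta)\big].\tag{12}$$

We have $\mathrm{sign}(u_j)V_j\le-\frac12$ when $|u_j|\ge\frac52$. By induction, the bounds $|u_j|\le3$ and $|q_j|\le\sqrt\delta$ hold at the end of every window. Consequently $|q_j|\le3\sqrt\delta$ at all times.

**Step 3: the sensors fire.** A sensor *fires* at the first window end at which $|u_j|\ge\frac14$. Up to that time $|u_j|\le\frac12$, so no gate acts on it. It therefore agrees with the *isolated* sensor obtained by deleting all other cells and $\Gamma$. Step 2 applies to the isolated sensor as well. In this range, its part of the bracket in (10) is
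$$\tfrac14q^2+\tfrac14\delta^{5/4}u^2-z\tfrac\delta\kappa qu-N^{-2}(\zeta_j+\iota_j)y .$$

We treat two situations together.

1. The sensor is *strong*, meaning that $|\bar\zeta_j|\ge\theta/\sqrt N$. Let $e=(u,q)$ be its state multiplied by $\mathrm{sign}(\bar\zeta_j)$, and let $\varphi=N^{-2}|\bar\zeta_j|$.
2. Two isolated copies of the sensor see the same examples and have offsets $\iota>\iota'$. Let $e=(u,q)$ be the difference of their states, and let $\varphi=N^{-2}(\iota-\iota')$.

In both cases $e$ starts at $0$, and $N^{-6}\le\varphi\le1$. Consider a window that starts before any sensor involved has fired. Let $M$ be the largest value of $\|e\|_\infty$ so far. We claim that $e$ moves by $O(\theta(M+\varphi))$ during the window, and that
$$\begin{aligned}\Delta u&=\theta\big[(\delta-\delta^{5/4})u+\delta q+\varphi+O(\theta(M+\varphi))\big],\\ \Delta q&=\theta\big[\delta u-(1-\delta)q-\varphi+O(\theta(M+\varphi))\big].\end{aligned}\tag{13}$$

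In situation 2, the gradient differences are linear in $(e,\varphi)$ and affine in $z_t$. If $M'$ is the running maximum at the end of the window, the Lipschitz property bounds the movement by $O(\theta(M'+\varphi))$. Hence $M'\le2(M+\varphi)$, which proves the movement bound. Now apply Lemma 3 to each of the three coordinates, with magnitude $O(a(M+\varphi))$ and freezing error $O(a\theta(M+\varphi))$. This gives (13).

In situation 1, let $p'_t=-aN^{-2}(\zeta_j^{i_t}+\iota_j)$ be the input part of the gradient $p_t$ in the coordinate $y$. Write
$$U(\mathbf p_t)=[U(\mathbf p_t)-U(\mathbf p'_t)]+U(\mathbf p'_t).$$
The bracket and the coordinate $x$ are handled as in situation 2. For an initial segment $I'$ of the window, Assumption 3 gives
$$\sum_{t\in I'}U(\mathbf p'_t)=\sum_{t\in I'}p'_t+O(aN^{-2}+anN^{-4}).$$
By (11) and $\iota_j\le1/N$, this term moves $\mathrm{sign}(\bar\zeta_j)y$ by $\theta\varphi|I'|/n+O(\theta^2\varphi)$. This proves the claim.

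We now show by induction that, at window ends,
$$u\ge0,\qquad|q|\le u/4+2\varphi,\qquad M\le3(u+\varphi).$$
Under these bounds, the error terms in (13) are at most $\delta(u+\varphi)/8$. For small $\delta$ it follows that
$$\Delta u\ge\tfrac\theta2(\delta u+\varphi),\qquad|q+\Delta q|\le(1-\tfrac34\theta)(\tfrac u4+2\varphi)+\theta(2\delta u+\tfrac98\varphi)\le\tfrac u4+2\varphi .$$
The movement bound preserves the inequality for $M$, which completes the induction.

Thus $\delta u+\varphi$ grows by a factor of at least $1+\theta\delta/2$ per window. Without firing, $u$ would exceed $1$ after $m_1=O(\log N/(\theta\delta))$ windows, which is impossible. We draw two conclusions:

- Every strong sensor fires within $m_1$ windows, with the sign of $\bar\zeta_j$.
- For each sensor, at most one of its $N^3$ possible offsets fails to make it fire within $m_1$ windows.

Let $\mathcal G'$ be the event that $\mathcal G$ holds and all sensors fire within $m_1$ windows. Then $\mathbb P(\mathcal G')\ge1-2N^{-2}$. On $\mathcal G'$, let $\omega$ be the vector of firing signs.

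**Step 4: the gates settle.** Say that a cell has *settled at* $\varsigma\in\{\pm1\}$ if $\varsigma u_j\ge1$ at all later times.

After sensor $j$ fires, (12) increases $\omega_ju_j$ by at least $\theta\delta/8$ in each window that starts with $\omega_ju_j\in[\frac14,\frac32]$. So the sensor settles at $\omega_j$ within $O(1/(\theta\delta))$ windows.

Once the inputs of a gate have settled, with product $\varsigma$, we have $\varsigma V_j\ge\frac12$ whenever $\varsigma u_j\le\frac32$. So the gate settles at $\varsigma$ within $O(1/(\theta\delta))$ further windows.

There are $O(\log N)$ layers. For large $C_1$, every gate therefore satisfies $\mathrm{Enc}(\omega)_ju_j\ge1$ at time $T$, and (9) applies.

**Step 5: the generalization error.** Three terms of (10) depend on the example.

*The readout.* By symmetry, $h_\omega(\zeta)$ has mean zero for a fresh $\zeta$. So on $\mathcal G'$, equation (9) gives
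$$\mathbb E_\zeta\Gamma(u;\zeta)-\frac1N\sum_i\Gamma(u;\zeta^i)=\frac{c_0k}{2N}\sum_ih_\omega(\zeta^i)\ge\frac{c_0k}{2\Lambda}X,\tag{14}$$
where
$$X=\frac1{\sqrt k}\sum_{j\le k}|\bar\zeta_j|-2\theta\sqrt{\frac kN}-\frac1N\max_{\omega'}\sum_i\Big(\frac{\langle\zeta^i,\omega'\rangle}{\sqrt k}-\Lambda\Big)_+ .$$
The inequality uses that $\omega_j=\mathrm{sign}(\bar\zeta_j)$ for every strong sensor.

For fixed $\omega'$, the variable $Z=\langle\zeta,\omega'\rangle/\sqrt k$ satisfies
$$\mathbb Ee^{\Lambda(Z-\Lambda)_+}\le1+e^{-\Lambda^2/2}=1+1/N .$$
So the expected maximum in $X$ is at most $(k\log2+1)/\Lambda\le2k/\Lambda$. Khintchine's inequality gives $\mathbb E|\bar\zeta_j|\ge(2N)^{-1/2}$. As $k\le N$, we obtain $\mathbb EX\ge\frac12\sqrt{k/N}$ for large $N$.

Off $\mathcal G'$, the left side of (14) is at least $-c_0k$, and $X\le\sqrt k$. So the readout contributes at least $ck\sqrt{k/N}/\Lambda$ to the generalization error of $\tilde f$, for every $\mu\in[-\mu_0,\mu_0]$.

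*The terms containing $z$.* They have the form $zQ(W)$. Each coordinate of $W_T$ has modulus at most $C\log N$, so $|Q(W_T)|\le CJ\log N$. Differentiating the law of the sample gives
$$\frac d{d\mu}\mathbb E_\mu Q(W_T)=\frac N{1-\mu^2}\,\mathbb E_\mu\big[(\bar z-\mu)Q(W_T)\big].$$
By the mean value theorem on $[-\mu_0,\mu_0]$, there is a $\mu$ for which these terms contribute at most $CJ\log N/N$ in absolute value. Fix this $\mu$.

*The sensor inputs.* They contribute at most $Ck\log N/N^2$ in absolute value.

The last two contributions are negligible compared with the first. Hence, for some fixed choice of the offsets, $\tilde f$ has generalization error at least
$$\frac{ck}{\sqrt{\log N}}\sqrt{\frac kN}.\tag{15}$$

**Step 6: scaling.** Let $K=c_1G^2/\nu^2$ for a small constant $c_1\le1/3$. Take the largest $k\le N$ for which $J\le K$. Such a $k$ exists because $G\ge C\nu$.

Sum $R=\lfloor K/J\rfloor$ identical copies of $\nu\rho\tilde f(\cdot/\rho;\xi)$ on disjoint coordinates. The rule is coordinatewise, so all copies follow the same trajectory. The resulting loss has these properties:

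- It uses $3JR\le d$ coordinates.
- Its Lipschitz constant is at most $C\nu\sqrt K\le G$.
- Its smoothness constant is at most $C\nu/\rho\le C\log N/H\le L/2$.

To make the loss nonnegative, compose it with a nonnegative, convex, nondecreasing, $1$-Lipschitz function. Choose this function to have slope $1$ on all values reachable in $T$ steps, and second derivative at most $L/(2G^2)$. This changes neither the run nor its generalization error.

Finally, $\rho\ge c\nu H/\log N$, $kR\ge cK/\log N$ and $k\ge c\min\{N,K/\log N\}$. Multiplying (15) by $\nu\rho R$ gives
$$\mathrm{gen}\ge\frac{c\,\nu^2HK}{\log^3N}\min\Big\{1,\sqrt{\frac KN}\Big\}\ge\frac{c\,G^2H}{\log^3N}\min\Big\{1,\frac G{\nu\sqrt N}\Big\}.\qquad∎$$
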